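# Algebraic Data Types over Tree-Automatic Structures Are Tree-Automatic

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariants of programs over algebraic data types (ADTs) are commonly written as first-order formulas or as tree automata. The two representations are incomparable: in particular, an automaton that reads a term cannot compare two of its subterms. In this paper, we show that this obstacle disappears when terms are encoded differently. Every finite system of ADTs over a tree-automatic base structure, such as linear integer arithmetic, is itself tree-automatic, even together with any finite family of regular relations. Under the resulting encoding, ordinary tree automata represent every invariant that is first-order definable from the constructors, the base, and these relations. For ADTs without base sorts, we determine exactly when one encoding can accommodate all regular relations, and when it can accommodate size constraints. Both fail for binary trees. In the same setting, we prove that tree-automatic *models* of Horn clauses overcome both limits. They certify all regular, elementary, and size-constrained invariants, and they prove the safety of a program that has no invariant of these kinds.

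## 1 Introduction

A solver for constrained Horn clauses (CHCs) can return only those invariants that its language is able to express. For ADTs, Kostyukov, Mordvinov, and Fedyukovich [13] compared three such languages: first-order formulas (Elem), first-order formulas with size constraints (SizeElem), and tree automata (Reg). They proved that Reg is incomparable with the other two. As their main direction for further work, they proposed finding an extension of tree automata that contains Elem and keeps good closure and decision properties.

For integers, the analogous problem has a classical solution. If numbers are written in binary, every Presburger formula becomes a finite automaton [4]. Structures that admit such an encoding by words or by trees are called *automatic* or *tree-automatic* [3, 12]. For binary trees, both obvious attempts fail. Encodings by words are excluded by the growth argument against pairing functions [3]. If a tree serves as its own code, the constructor is not recognizable, since the set of terms $node(x,x)$ is not regular. One can equip automata with equality tests, but without restrictions this makes emptiness undecidable [5].

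In this paper, we keep the automata and change the encoding.

Our first and main contribution is that *tree-automatic structures are closed under the formation of ADTs* (Theorem 5). The data types may be mutually recursive, and any finitely many regular relations may be added. In particular, every finitely generated term algebra of finite signature is tree-automatic, and so is the standard model of ADTs with linear integer arithmetic. This gives a class of invariants of the kind sought in [13]. It consists of ordinary tree automata, contains Elem and any prescribed finite part of Reg, and is effectively closed under Boolean operations and quantification.

Our second contribution concerns model finding for ADTs without base sorts. The method of [13] drops the ADT axioms and searches for a finite model of the clauses. We prove that replacing finite models by tree-automatic ones covers Reg, Elem, SizeElem, and their Boolean combinations (Theorem 8 and Corollary 9). A case study shows that it covers strictly more.

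Our third contribution is an exact description of the limits of a single encoding, again without base sorts. All regular relations can be made recognizable at once iff no constructor has both a recursive argument and another argument of infinite sort (Theorem 10). All SizeElem relations can be made recognizable iff the number of terms grows polynomially with their size (Theorem 11). So the main theorem cannot be extended in either direction.

The results are theoretical. The constructions are effective, but we have not implemented them and make no claim about their practical cost.

## 2 Motivating Example

We first illustrate the change of encoding on the simplest branching data type.

**Example 1** (*Twins*)**.**

```
Tree ::= leaf | node(Tree, Tree)
fun twins(t : Tree) : bool =
    match t with
    | leaf -> false
    | node(l, r) -> l = r
assert ∀x : Tree, twins(node(x, x))
```

Let $P$ describe the arguments passed to `twins`. The verification conditions are
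$$P(node(x,x)),\qquad P(leaf)\to\bot,\qquad P(node(x,y))\land x\ne y\to\bot .$$
The only solution is the set of all terms $node(x,x)$, which no tree automaton accepts.

A natural idea is to code a tree by the set of its inner positions *written backwards* [15, 18]. The constructor becomes $(X,Y)\mapsto\{\varepsilon\}\cup X0\cup Y1$, which an automaton can check. However, the valid codes are now the finite suffix-closed sets, and these cannot be recognized: pumping destroys the suffix-closed set $\{0^i\mid i\le n\}\cup\{10^n\}$. So we cannot quantify over trees.

We repair this by making *every* finite subset of $\{0,1\}^*$ a code. Put $\lambda(u)=u$ for $u\in0^*$ and $\lambda(u)=u0$ otherwise. Then $(X,Y)\mapsto\lambda(X)\cup Y1$ is a bijection from pairs of finite sets to finite sets. Read each finite subset of $0^*$ as a binary number, and define
$$leaf=\emptyset,\qquad node(X,Y)=\begin{cases}X+1,&\text{if }X\subseteq0^*\text{ and }Y=\emptyset,\\ \lambda(X)\cup Y1,&\text{otherwise.}\end{cases}$$
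Each nonempty finite set equals $node(X,Y)$ for exactly one pair. Decomposing a set shortens its words outside $0^*$, and once there are none it decrements a number. Hence every finite set is the code of exactly one tree, and conversely. An automaton can still check $node$, so every first-order formula over trees becomes an automaton on codes. This includes the invariant of *Twins*.

General ADTs are harder. Their terms contain unboundedly many elements of other sorts, and an automaton cannot check that each of the interleaved elements has a valid code.

## 3 Preliminaries

**Codes and automata.** Let $\Delta$ be a finite alphabet. A *code* of width $k$ is a $k$-tuple of finite subsets of $\Delta^*$. Equivalently, it is a labelling of the tree $\Delta^*$ by $\{0,1\}^k$ in which almost all nodes are *blank*, i.e., labelled by zeros. Its *height* is the greatest depth of a non-blank node. A tuple of codes is again a code.

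A deterministic automaton has finitely many states, some of them final, and assigns a target state to each *transition*. A transition consists of a label and one state for each of the $|\Delta|$ children. All nodes of blank subtrees receive a fixed state $q_0$, which is the target of the blank transition with children in $q_0$. The remaining states of a run are computed bottom-up.

A set, relation, or function on codes of fixed widths is *automatic* if an automaton accepts it (or its graph). This holds iff it is definable in weak monadic second-order logic (WMSO) over $\Delta^*$ with the successors $u\mapsto ua$. The translations are effective and emptiness is decidable [8, 23]. Thus automatic sets are closed under first-order definitions, products, and finite disjoint unions. We freely add fresh letters to $\Delta$, which preserves automaticity. The final alphabet can be recoded in binary.

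**Full sets.** We write $\mathcal P(M)$ for the set of finite subsets of $M$. An automatic set is *full* if it is $\mathcal P(M)$ for a regular language $M\subseteq\Delta^*$. Its element $\emptyset$ is also written $0$. We identify $\mathbb N$ with $\mathcal P(\iota^*)$, for a letter $\iota$, through binary notation. Presburger relations are then automatic. A product of full sets is full up to an automatic bijection that preserves $0$, because $\mathcal P(M)\times\mathcal P(M')\cong\mathcal P(Ma\cup M'b)$ for fresh letters $a,b$.

**Definition 1.** A *presentation* of a many-sorted structure is a bijection between each of its sorts and an automatic set, under which all its operations and relations are automatic. A structure is *tree-automatic* if it has a presentation.

**Data types over a base.** Let $\mathcal B$ be a structure of finite signature with a fixed presentation, for example $(\mathbb Z,+,<)$. Its sorts are the *base sorts*, and there may be none. An *ADT signature over* $\mathcal B$ adds finitely many *data sorts* and finitely many constructors. The result of a constructor has a data sort, while its arguments may have any sorts. The Herbrand structure $\mathcal H$ extends $\mathcal B$ by all finite constructor terms whose arguments of base sorts are elements of $\mathcal B$. We assume that all sorts are nonempty.

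A data sort $\sigma$ *depends on* the argument sorts of its constructors. The *components* of the signature are the strongly connected components of this relation on data sorts. An argument is *recursive* if its sort lies in the same component as the result.

**Representation classes.** A *finite abstraction* is a map from $\mathcal H$ to a finite many-sorted algebra that commutes with the constructors and has automatic fibres on base sorts. A relation is *regular* if it is a union of products of fibres of a finite abstraction. Without base sorts, these are the relations of the class Reg in [13]. Note that "regular" refers to automata reading terms, and "automatic" to automata reading codes.

Elem consists of the relations first-order definable in $\mathcal H$. SizeElem also allows Presburger arithmetic and the function $size$, which counts the constructors of a term.

**Constrained Horn clauses.** A CHC has the form $\varphi\land P_1(\overline t_1)\land\dots\land P_m(\overline t_m)\to H$. Here $\varphi$ is a first-order *constraint*, the $P_i$ are uninterpreted predicates, and $H$ is $\bot$ or an uninterpreted atom. An *invariant* of a finite system of CHCs is an interpretation of these predicates in $\mathcal H$ that satisfies all clauses.

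## 4 Automatic Presentations of Data Types

We build the presentation in four stages. First, we store sequences of arbitrary codes in a full set, so that their validity never has to be checked. Second, we use these stores to present list-like types. Third, we present one special type of binary trees. Finally, we reduce every component of a signature to these cases.

We recognize Herbrand structures by the following standard criterion.

**Lemma 1.** *Interpret the data sorts by sets and the constructors by injective functions. Suppose that the ranges of the constructors of each sort partition its set, and that repeated decomposition into constructor arguments always terminates. Then evaluation of terms is an isomorphism from $\mathcal H$.*

*Proof.* Evaluation is injective by induction on terms, and surjective by well-founded induction on the decomposition. □

### 4.1 Stacks over Automatic Sets

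**Lemma 2.** *For every nonempty automatic set $K$, there are a full set $F$, a weight function $w:F\to\mathbb N$, and an automatic bijection*
$$pop:F\to K\times F$$
*with the following property. If $pop(s)=(x,s')$, then $s'=0$ when $s=0$, and $w(s')<w(s)$ when $s\ne0$.*

Intuitively, $pop$ generates an accepting run of the automaton for $K$ from the root downwards. Each choice of a transition consumes a digit of a counter stored at the current node. The meaning of the digits is rotated so that exhausted counters steer the run towards counters that are not yet exhausted.

*Proof.* Take a deterministic automaton for $K$ in which every state is reached by some code and $q_0$ is reached only by the blank code. For $q\ne q_0$, let $T_q$ be the set of transitions with target $q$. For a new symbol $\star$, let $T_\star$ be the set of transitions with a final target. All these sets are nonempty. Number the elements of each $T_q$ from $0$ to $d_q-1$. For $q\ne\star$, let number $0$ be the root transition of a code of least height with state $q$.

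*The store.* We define *cells* inductively. The pair $(\varepsilon,\star)$ is a cell. If $(u,q)$ is a cell and $t\in T_q$ has child states $(q_a)_{a\in\Delta}$, then the pairs $(ua,q_a)$ with $q_a\neq q_0$ are cells, called the *children of $(u,q)$ under $t$*. For each $q$, the words $u$ such that $(u,q)$ is a cell form a regular language.

Let $F$ consist of the finitely supported maps $s$ from cells to $\mathbb N$ such that $s(u,q)=0$ whenever $d_q=1$. Let $w(s)$ be the sum of the values of $s$. Treat $\star$, $\iota$, and the states as fresh letters, and store bit $j$ of $s(u,q)$ at the node $u\,q\,\iota^j$. Then $F$ is full.

A cell is *live* for $s$ if it, or one of its descendants under any transitions, has a nonzero value. Let $\rho_s(u,q)$ be the least number of a transition under which $(u,q)$ has a live child, or $0$ if there is none. This number depends only on the values of $s$ at cells whose nodes lie *strictly below* $u$.

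*The operation.* To compute $pop(s)=(x,s')$, start by visiting $(\varepsilon,\star)$. At a visited cell $(u,q)$:

1. write $s(u,q)=d_q\,n+r$ with $0\le r<d_q$, and put $s'(u,q)=n$;
2. choose the transition of $T_q$ with number $(r+\rho_s(u,q))\bmod d_q$;
3. give the node $u$ of $x$ the label of this transition, and visit the children under it.

All other nodes of $x$ are blank, and all other cells keep their values. Below the depth of the support of $s$, only transitions number $0$ are chosen. These decrease the least height of the current state, so the process terminates. It produces a code together with its accepting run, so $x\in K$.

*The weight.* No value increases, and $s=0$ gives $s'=0$. Let $s\ne0$, and suppose that all visited cells have value $0$. The root cell is live. At a live cell with value $0$, the process chooses transition $\rho_s$ and therefore visits a live child. This gives an infinite chain of visited cells, which is impossible. So some visited cell has a nonzero value. There $d_q\ge2$, and the value strictly decreases.

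*Bijectivity.* Let $x\in K$ and $s'\in F$. The unique run on $x$ determines which cells must be visited and which transition $i(u,q)$ must be chosen at each of them. Thus $pop(s)=(x,s')$ holds iff $s$ agrees with $s'$ on the other cells and, on the visited ones,
$$s(u,q)=d_q\,s'(u,q)+\bigl((i(u,q)-\rho_s(u,q))\bmod d_q\bigr).\tag{1}$$
The right-hand side refers to $s$ only strictly below $u$. These finitely many equations therefore have exactly one solution, which is computed bottom-up.

*Automaticity.* A WMSO formula can guess the run on $x$. It can express liveness by guessing a finite path labelled with states. It can express (1), uniformly in $u$, by binary arithmetic along the branch $u\,q\,\iota^*$. Hence the graph of $pop$ is automatic. □

We call $F$ a *stack* for $K$, and refer to the inverse of $pop$ as *pushing*.

### 4.2 Labelled Paths

Let $K_1,\dots,K_m$ be nonempty automatic sets with stacks $F_1,\dots,F_m$. Let $G$ be a finite, strongly connected directed multigraph with at least one edge. Each edge $e$ has a *data set* $K_e$, given as a finite product of the sets $K_j$, possibly with repetitions. We assume that every $K_j$ is a factor of some $K_e$.

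Let $Path(\sigma,\tau)$ be the set of possibly empty walks from $\sigma$ to $\tau$ in which each occurrence of an edge $e$ is labelled by an element of $K_e$.

**Lemma 3.** *Let $E=\mathbb N\times F_1\times\dots\times F_m$. There are bijections $Path(\sigma,\tau)\cong E$, one for each pair of vertices, under which every operation*
$$K_e\times Path(\sigma',\tau)\to Path(\sigma,\tau)$$
*of prepending an edge $e:\sigma\to\sigma'$ is automatic.*

*Proof.* Fix $\tau$. The sets $Path(\sigma,\tau)$ form a system of ADTs whose constructors are the prepending operations and the empty walk at $\tau$. We verify the conditions of Lemma 1.

Number the $d_\sigma$ edges leaving $\sigma$ from $0$. For a tuple of stacks $\overline s$, we choose a *default edge* at $\sigma$ and denote its number by $\rho(\sigma,\overline s)$.

- If $\overline s\ne0$, let $j$ be least with $s_j\ne0$. Take the first edge of a shortest walk from $\sigma$ whose last edge has the factor $K_j$.
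- If $\overline s=0$, take the first edge of a shortest nonempty walk from $\sigma$ to $\tau$.

The choice is made once for each $\sigma$ and $j$, so $\rho$ is automatic.

We decompose $(n,\overline s)\in E$ at the vertex $\sigma$ as follows.

1. If $\sigma=\tau$ and $\overline s=0$, return the empty walk when $n=0$, and otherwise replace $n$ by $n-1$.
2. Write $n=d_\sigma n'+r$ with $0\le r<d_\sigma$. Let $e$ be the edge number $(r+\rho(\sigma,\overline s))\bmod d_\sigma$.
3. Pop one element for each factor of $K_e$, in a fixed order, obtaining $k\in K_e$ and new stacks $\overline s'$. Return $e$, $k$, and $(n',\overline s')$.

Step 1 is a bijection onto $E$ from the elements that do not denote the empty walk. Steps 2 and 3 form a bijection from $E$ to the disjoint union of the sets $K_e\times E$ over the edges leaving $\sigma$. Indeed, pushing recovers $\overline s$, which then determines $r$ and $n$. All these maps are automatic.

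Suppose that repeated decomposition goes on forever. Neither $n$ nor the total weight of the stacks ever increases, so eventually both are constant. From then on, only zero stacks are popped, $\overline s$ is constant, and step 1 does not decrement $n$. Moreover, $n'=n$ forces $r=0$, so only default edges are taken. If $\overline s\ne0$, they lead to a pop from a nonzero stack. If $\overline s=0$, they lead to $\tau$, where step 1 stops or decrements $n$. Both cases are contradictory. □

It will be important that *the same* full set $E$ presents the paths between every two vertices.

### 4.3 Uniformly Labelled Trees

**Lemma 4.** *Let $E=\mathbb N\times F$, where $F$ is full. The data type*
$$B_E::=tip(E)\mid bin(E,B_E,B_E)$$
*has a presentation in which the elements of $E$ keep their codes.*

*Proof.* Identify $E$ with $\mathcal P(M)$ so that $(0,0)$ is $\emptyset$. For fresh letters $a,b$, put $S=\mathcal P(M\{a,b\}^*)$. Then $(e,X,Y)\mapsto e\cup Xa\cup Yb$ is an automatic bijection $E\times S\times S\to S$. Define
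$$tip(n,s)=(2n,s),\qquad bin((n,s),\emptyset,\emptyset)=(2n+1,s),$$
and $bin(e,X,Y)=e\cup Xa\cup Yb$ if $X$ or $Y$ is nonempty. These operations are automatic and injective, and their ranges partition $S$.

Decomposition decreases the greatest number of letters $a,b$ in a word, until a subset of $M$ is reached. Such a set is either a $tip$, or a $bin$ with both subtrees equal to $\emptyset=tip(0,0)$. So Lemma 1 applies. □

### 4.4 Arbitrary Signatures

**Theorem 5.** *Given a presentation of $\mathcal B$, an ADT signature over $\mathcal B$, and finitely many regular relations $R_1,\dots,R_k$, one can compute a presentation of $(\mathcal H,R_1,\dots,R_k)$ that extends the presentation of $\mathcal B$.*

*Proof.* Take one finite abstraction that defines all the $R_i$. Replace each sort by its nonempty fibres, and each constructor by its restrictions to tuples of fibres. This gives an ADT signature whose base sorts are automatic sets. From a presentation of it, we recover the original sorts as disjoint unions, and the $R_i$ as unions of products of sorts. So we may ignore the $R_i$. By introducing auxiliary sorts of pairs, we may also assume that every constructor has at most two arguments.

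We present the components one at a time. Let $\Gamma$ be a component such that all sorts outside $\Gamma$ on which it depends are already presented. The *rank* of a constructor $c$ of $\Gamma$ is its number of recursive arguments. Its other arguments together range over a nonempty automatic set $K_c$, which is a singleton if there are no such arguments.

*Case 1: all ranks are at most one.* If all ranks are zero, the single sort of $\Gamma$ is the disjoint union of the $K_c$. Otherwise, the constructors of rank one are the edges of a strongly connected graph on $\Gamma$, directed from result to argument. The terms of sort $\sigma$ correspond to the elements of
$$\bigsqcup_{c\text{ of rank }0}Path(\sigma,sort(c))\times K_c ,$$
where $sort(c)$ is the result sort of $c$. Lemma 3, applied to the sets $K_c$ of the constructors of rank one, gives the presentation.

*Case 2: some constructor has rank two.* We regroup terms into elements of $B_E$.

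The *shape* of a term is its tree of constructors of $\Gamma$, with the data from the sets $K_c$ erased. The terms of a given shape form a product of sets $K_c$. Since $\Gamma$ is strongly connected and all sorts are nonempty, there is a number $h$ with the following property. For every $\sigma\in\Gamma$ and every constructor $c$ of $\Gamma$, some shape of sort $\sigma$ and height at most $h$ contains $c$.

Call a shape, and any term of this shape, *small* if the height of the shape is at most $h$, and *big* otherwise. There are finitely many small shapes. So the small terms of each sort form an automatic set.

A *macro* is a constructor of $\Gamma$ in which some recursive arguments, possibly none, are filled with small shapes. If no recursive argument stays open, we require the resulting shape to be big. The *rank* of a macro $\mu$ is the number of open recursive arguments. Its data set $K_\mu$ is the product of the $K_c$ over all occurrences of constructors in it. There are finitely many macros. Every big term is, in exactly one way, a macro applied to data and to big terms. Conversely, every such application is big.

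The macros of rank one are the edges of a graph on $\Gamma$. Every dependency inside $\Gamma$ gives an edge, so the graph is strongly connected and has an edge. Moreover, *every* $K_c$ is a factor of the data set of some edge. To see this, take a constructor of rank two and fill one of its arguments with a small shape containing $c$. Thus Lemma 3 presents all sets $Path(\sigma,\tau)$ of this graph on
$$E=\mathbb N\times\prod_c F_c ,$$
where $c$ ranges over all constructors of $\Gamma$ and $F_c$ is a stack for $K_c$.

For $i\in\{0,2\}$, let $M_i$ be the set of macros of rank $i$. The set $M_2$ is nonempty by assumption. The set $M_0$ is nonempty because big terms exist, and a least one has no big arguments. There are automatic bijections
$$\beta_i:\bigsqcup_{\mu\in M_i}E\times K_\mu\ \longrightarrow\ E .$$
To compute $\beta_i$, number the macros of $M_i$ from $0$. Push each factor of the data onto its stack, and replace the counter $n$ by $|M_i|\,n+j$, where $j$ is the number of $\mu$.

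Every big term of sort $\sigma$ is uniquely a path $p\in Path(\sigma,sort(\mu))$ followed by either $\mu(k)$ with $\mu\in M_0$, or $\mu(k,t_1,t_2)$ with $\mu\in M_2$ and big $t_1,t_2$. Map it, respectively, to
$$tip(\beta_0(\mu,p,k))\qquad\text{or}\qquad bin(\beta_2(\mu,p,k),\widehat t_1,\widehat t_2),$$
where $\widehat t_1,\widehat t_2$ are the images of $t_1,t_2$. For each $\sigma$, every label in $E$ at a $tip$ or a $bin$ decodes to exactly one triple $(\mu,p,k)$, and $\mu$ determines the sorts of the subtrees. By induction, our map is a bijection from the big terms of sort $\sigma$ onto $B_E$. Lemma 4 presents $B_E$. We present $\sigma$ as the disjoint union of its small terms and $B_E$.

It remains to see that each constructor is automatic. Split into finitely many cases according to which recursive arguments are small and which shapes they have.

- If the result is small, the constructor only rearranges tuples.
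- If it acts as a macro $\mu$ of rank $0$ or $2$, it applies $tip$ or $bin$ to the label computed from $\mu$, the empty path, and the data.
- If it acts as a macro of rank $1$, it decodes the root label of its big argument as $(\mu,p,k)$, prepends an edge to $p$, and encodes the label again.

Each case is a composition of automatic maps. All steps of the construction are effective. □

### 4.5 Automata as Invariants

Fix a presentation from Theorem 5, and let Aut be the class of relations that are automatic in it.

**Corollary 6.** *Aut contains every relation first-order definable in $(\mathcal H,R_1,\dots,R_k)$. It is effectively closed under Boolean operations and quantification, and has decidable inclusion. For a fixed CHC system, one can check in polynomial time whether given complete deterministic automata define an invariant.*

*Proof.* The first two statements are the closure properties from Sec. 3. For the third, take a clause and name the arguments of its atoms by new variables. One fixed automaton checks the sorts, the constraint, and the defining equations of these variables. Intersect it with the automata for the body atoms and with the complement of the automaton for the head, if there is one. The clause holds iff this product of a fixed number of automata is empty. □

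The presentation also decides properties beyond first-order logic. The *Ramsey quantifier* $\exists^{ram}x,y.\,\varphi(x,y,\overline z)$ asserts that there are pairwise distinct $a_1,a_2,\dots$ with $\varphi(a_i,a_j,\overline z)$ for all $i<j$. Automatic relations on trees are effectively closed under this quantifier [2, Theorem 2.4].

**Corollary 7.** *First-order logic with the Ramsey quantifier is decidable over $(\mathcal H,R_1,\dots,R_k)$. In particular, it is decidable whether a definable transitive relation has an infinite chain.*

*Proof.* The first statement follows from Theorem 5 and the cited closure property. A transitive relation has an infinite chain iff it relates some element to itself or satisfies the Ramsey quantifier. □

## 5 Automatic Models of Horn Clauses

From now on we work in the setting of [13], where there are no base sorts.

The preprocessing in [13, Secs. 4.4 and 4.5] removes quantifier-free constraints from a CHC system by adding clauses for disequalities, selectors, and testers. So in this section all constraints are $\top$. Any first-order model $\mathcal A$ of such a system *induces* an invariant: a predicate holds of ground terms iff it holds of their values in $\mathcal A$ [13, Lemma 2]. The model need not satisfy the ADT axioms.

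**Definition 2** (cf. [21])**.** An *automatic model* of a CHC system is a tree-automatic structure that interprets its constructors and predicates and satisfies its clauses.

It is decidable whether given automata describe an automatic model. Such models can therefore be enumerated and used as certificates, just like finite ones. We compare them with the following combination of the three classes.

**Definition 3.** A formula is *local* if it is a Boolean combination of atoms
$$c?(p(x)),\qquad p(x)=q(y),\qquad p(x)\in L,\qquad \psi\bigl(size(p_1(x_1)),\dots,size(p_m(x_m))\bigr).$$
Here $c?$ tests the root constructor, $p,q,p_i$ are possibly empty sequences of selectors, $L$ is a regular set of terms, and $\psi$ is a Presburger formula. An atom is false if one of its selectors is applied to the wrong constructor.

The predicates added by the preprocessing have local definitions, so local invariants stay local.

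**Theorem 8.** *Consider a CHC system without constraints over a signature without base sorts. Every invariant defined by local formulas is induced by an automatic model.*

*Proof.* See Appendix B.1. □

Intuitively, the model keeps a term exactly if few terms share its size and automaton state. Where many terms share them, it adds artificial elements. A single clause sees too few elements to notice the difference.

**Corollary 9.** *For such a system, every invariant whose relations are Boolean combinations of relations from Reg, Elem, and SizeElem is induced by an automatic model.*

*Proof.* A regular relation is a finite union of products of regular sets, so it is local. Elem is contained in SizeElem. Every SizeElem formula is equivalent to a local one by quantifier elimination [24], in the many-sorted form of [13, Lemma 9]. That lemma has one free variable, and several variables are handled by packing them into a fresh constructor. □

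## 6 Case Study

We now show that automatic models go beyond local invariants. For binary trees, write $x\sqsubseteq y$ if $y$ is obtained from $x$ by replacing some leaves with trees. Consider a function that decides this relation recursively, with an assertion that the relation is transitive.

**Example 2** (*Prefix*)**.** Let $le$ and $nle$ describe the calls that return true and false, respectively. The verification conditions are
$$\begin{aligned}
\top&\to le(leaf,y)\\
le(x,x')\land le(y,y')&\to le(node(x,y),node(x',y'))\\
\top&\to nle(node(x,y),leaf)\\
nle(x,x')&\to nle(node(x,y),node(x',y'))\\
nle(y,y')&\to nle(node(x,y),node(x',y'))\\
le(x,y)\land le(y,z)\land nle(x,z)&\to\bot .
\end{aligned}$$

Here the reversed encoding from Sec. 2 suffices, because a model may contain elements that code no tree. Take all finite subsets of $\{0,1\}^*$ and put
$$leaf=\emptyset,\qquad node(X,Y)=\{\varepsilon\}\cup X0\cup Y1 .$$
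Interpret $le$ as $\subseteq$ and $nle$ as $\not\subseteq$. All clauses hold, and the last one just states the transitivity of inclusion.

**Proposition 1.** *Prefix has an automatic model but no local invariant. In particular, it has no invariant in Reg, Elem, or SizeElem.*

*Proof.* The model is given above. See Appendix A for the negative part. □

## 7 Limits of a Single Encoding

The presentation in Theorem 5 depends on the chosen regular relations, and it does not account for sizes. In this section, we show that both restrictions are necessary. The results concern all presentations, not only those built in Sec. 4.

**Theorem 10.** *For a signature without base sorts, the following are equivalent:*

1. *$\mathcal H$ has a presentation in which all regular relations are automatic;*
2. *no constructor has a recursive argument and, at another position, an argument of infinite sort.*

*Proof.* See Appendix B.2. □

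Intuitively, one application of a constructor passes a bounded amount of information across any edge of a code. A suitable regular set requires more.

**Theorem 11.** *For a signature without base sorts, the following are equivalent:*

1. *$\mathcal H$ has a presentation in which all SizeElem relations are automatic;*
2. *the number of terms of size at most $n$ is bounded by a polynomial in $n$.*

*Proof.* See Appendix B.3. □

## 8 Comparison of the Expressive Power

Table 1 applies our results to four standard data types.

**Table 1.** What automata on codes can represent.

| | Peano numbers | Lists of Booleans | Lists of Peano numbers | Binary trees |
|---|---|---|---|---|
| One presentation for Elem and any given finite part of Reg (Theorem 5) | yes | yes | yes | yes |
| One presentation for Elem and all of Reg (Theorem 10) | yes | yes | no | no |
| One presentation for SizeElem (Theorem 11) | yes | no | no | no |
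| An automatic model for each invariant from the three classes (Corollary 9) | yes | yes | yes | yes |

An invariant mentions only finitely many regular relations. So for each individual invariant, the gap between Elem and Reg can be closed by a choice of encoding. For size constraints this is impossible in general, and one has to pass from presentations of $\mathcal H$ to models with additional elements.

**Future Work.** Our construction makes no attempt to keep the automata for constructors small. Finding small presentations and learning invariants over them are natural next steps. Our proof also does not cover codatatypes, since it relies on the termination of decomposition.

## 9 Related Work

**Automatic structures.** Automatic presentations were studied systematically by Khoussainov and Nerode [12] and by Blumensath and Grädel [3]; see [1] for a survey. Growth arguments like the one behind Theorem 11 go back to [3, 12]. Cutting codes at a node, as in Theorem 10, is in the spirit of Delhommé [7], and the counting is the fooling-set method of communication complexity. We know of no earlier proof that branching term algebras are tree-automatic, or that tree-automatic structures are closed under forming ADTs.

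**Reversed paths.** Reading positions backwards to express constructors in monadic logic appears in the work of Müller and Niehren on feature trees [18]. It is also discussed by Kuncak and Rinard [15, Sec. 7]. It immediately gives an injective automatic pairing, for which we claim no novelty. The task in Sec. 4 is to obtain an automatic *domain* containing exactly the terms. The layout in Lemma 2, with one sequence of choices per node, resembles wavelet trees [9].

**Combined and relational invariants.** The first-order theory of term algebras is decidable [17], and remains so with regular membership constraints [6]. Theorem 5 yields automata-theoretic proofs of these known facts. Regular and equational constraints have been combined in model building [20] and in invariant inference [14]. Automata with equality tests are surveyed in [5]. Losekoot, Genet, and Jensen [16] verify relational properties with automata that read several terms together. All these approaches let automata read the terms in their usual form.

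**Infinite models and catamorphisms.** Peltier [21] proposed searching for infinite models represented by tree automata. Theorem 8 shows that certificates of this kind subsume the three classes of [13]. Katsura et al. [11] synthesize catamorphisms into tuples of integers. When the resulting operations and predicates are Presburger-definable, they form an automatic model. The distinction between sizes with few and with many terms in Appendix B.1 follows the counting arguments of [10, 22, 24].

## 10 Conclusion

We have proved that every finite system of ADTs over a tree-automatic base is tree-automatic, together with any finitely many regular relations. Under a suitable encoding, ordinary tree automata therefore subsume elementary invariants and retain their closure and decision properties. For signatures without base sorts, we have determined when one encoding can also cover all regular relations or all size constraints. In the same setting, automatic models of Horn clauses cover all three classes of invariants and strictly more.

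## A Analysis of the Case Study

*Proof of the negative part of Proposition 1.* In every invariant, $le$ contains $\sqsubseteq$ and $nle$ contains its complement. The last clause with $z=y$ then forces $le$ to be exactly $\sqsubseteq$.

Suppose that a local formula defines $\sqsubseteq$. Let $d$ bound the lengths of its selector sequences, and take one finite abstraction for all its regular sets. The number of trees of a given size is unbounded. So there are distinct trees $u,u'$ with the same size and the same abstraction, and neither is a leaf.

Some inner position of $u'$ is not inner in $u$, and it lies at or below exactly one leaf of $u$. Replace *another* leaf of $u$ by a large tree, obtaining $v$ with $size(v)>size(u)+2d$. Then $u\sqsubseteq v$ and $u'\not\sqsubseteq v$.

Put $C_0[x]=x$ and $C_{j+1}[x]=node(C_j[x],leaf)$, and compare the pairs $(C_d[u],C_d[v])$ and $(C_d[u'],C_d[v])$. In the first pair, selector sequences of length at most $d$ reach only $leaf$ and the terms $C_j[u]$, $C_j[v]$ for $j\le d$. These terms have pairwise different sizes. In the second pair, the same sequences reach the same terms with $u'$ in place of $u$. Corresponding terms have equal root constructors, sizes, and abstractions. So the two pairs satisfy the same atoms of the formula, but only the first belongs to $\sqsubseteq$. □

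## B Proofs of Theorems

### B.1 Automatic Models

*Proof of Theorem 8.* Let $d$ bound the lengths of the selector sequences in the invariant. Take one finite abstraction for all its regular sets, whose values also determine sorts. The *profile* of a term is the pair of its abstraction and its size. Each constructor acts on profiles by a Presburger-definable function.

*Counting terms.* Let $\#b$ be the number of terms with profile $b$. For fixed $j$, the condition $\#b\ge j$ is Presburger-definable. Indeed, consider the $j$-tuples of pairwise distinct terms with a given abstraction. Superpose each tuple, position by position, into one labelled tree. These trees form a regular language, whose Parikh image is semilinear [19]. The $j$ sizes are linear functions of the Parikh vector, and it remains to require that they all equal the size in $b$.

Let $J$ be a threshold, fixed below. A profile $b$ is *poor* if $1\le\#b<J$, and *rich* if $\#b\ge J$. If a term has a poor profile, so do its arguments, because replacing an argument by another with the same profile preserves the profile of the term.

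Code a term with poor profile $b$ by $(b,i)$, where $i<\#b$ is its index among the terms of that profile. By induction on size, we order these terms first by root constructor and then lexicographically by the codes of their arguments. The index of $c(t_1,\dots,t_n)$ is then the number of smaller tuples, consisting of a constructor and argument codes, that give the same profile. This counts fewer than $J$ solutions of a Presburger formula. So constructors are Presburger-definable whenever their result is poor.

*The model.* The data type $U::=num(\mathbb N)\mid pair(U,U)$ over $(\mathbb N,+)$ is tree-automatic by Theorem 5. We regard numbers and tuples as elements of $U$. Define an algebra $\mathcal A'$ on
$$\{(b,i)\mid b\text{ poor},\ i<\#b\}\ \cup\ \{(b,u)\mid b\text{ rich},\ u\in U\}.$$
We call $b$ the profile of such an element. To apply $c$ to $a_1,\dots,a_n$, first compute the resulting profile $b$. If $b$ is poor, the arguments code ground terms, and we return the code of the resulting term. If $b$ is rich, we return $(b,\langle c,a_1,\dots,a_n\rangle)$.

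The constructors of $\mathcal A'$ are automatic and injective, and have disjoint ranges. So testers and partial selectors are well defined and automatic. Sizes and membership in regular sets can be read from profiles. Thus the formulas of the invariant define automatic relations on $\mathcal A'$.

Let $\mathcal A$ consist of those $a$ for which every element reached from $a$ by at most $d$ selectors is in the range of a constructor. This set is automatic and closed under constructors. Interpret each predicate on $\mathcal A$ by its formula, evaluated in $\mathcal A'$. Ground terms embed into $\mathcal A$ with their profiles, so $\mathcal A$ induces the given invariant.

*The clauses hold.* Fix a clause and values in $\mathcal A$ for its variables. Let $\Phi$ contain the values of all terms and subterms in the clause, and all elements reached from the values of variables by at most $d+1$ selectors. Then $|\Phi|\le N$, where $N$ depends only on the signature, the system, and $d$. We put $J=N^2+1$.

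Call $a\in\Phi$ *inner* if $a=c(a_1,\dots,a_n)$ with all $a_i\in\Phi$. The values of non-variable subterms are inner. So is every element reached by at most $d$ selectors from an argument of a predicate. By induction on the size in the profile, assign a term $t_a$ to each $a\in\Phi$:

- if $a=c(a_1,\dots,a_n)$ is inner, let $t_a=c(t_{a_1},\dots,t_{a_n})$;
- otherwise, if its profile is poor, let $t_a$ be the ground term that it codes;
- otherwise, let $t_a$ be a fresh variable $y_a$.

Under the assignment $y_a\mapsto a$, each $t_a$ evaluates to $a$. So these terms are pairwise distinct.

For each variable $y_a$, fix $J$ ground terms with the profile of $a$. Choose one of them uniformly and independently for each variable. Two distinct terms become equal with probability at most $1/J$. To see this, look at a topmost position where they differ. Either two constructors clash there, or a variable $y$ meets a different term $r$. If $y$ occurs in $r$, equality is impossible. If not, at most one choice for $y$ gives equality once the other choices are fixed.

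There are fewer than $J$ pairs, so some choice keeps all the $t_a$ distinct. It gives an injection $\theta:\Phi\to\mathcal H$ that preserves profiles and the decompositions of inner elements. Hence each predicate atom of the clause has the same truth value in $\mathcal A$ as in $\mathcal H$ under the $\theta$-images of the variables. The clause holds in $\mathcal H$, so it holds in $\mathcal A$. □

### B.2 All Regular Relations

A *step* is a constructor with a hole at one recursive position and ground terms at its other positions.

*Proof of Theorem 10.* Assume (2). A recursive argument always has an infinite sort. So each constructor has at most one recursive argument, and there are finitely many steps. A term is uniquely a word of steps applied to a constructor whose arguments lie in lower components. Code it by this word, written along one branch with the innermost step first, together with that constructor and the codes of its arguments.

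The valid codes form automatic sets. Each constructor appends a letter or forms a tuple, so it is automatic. The value of a term under a finite abstraction is computed by a word automaton from the values of the lower arguments. By induction on components, all fibres are automatic, which gives (1).

Now assume that (2) fails and that (1) holds. There is a term $C(x,y)$ with one occurrence of each variable, such that $x$ and $C$ have the same sort $\sigma$ and $y$ has an infinite sort $\tau$. Put $D(x,y,z)=C(C(x,y),z)$. Let a deterministic automaton with $k$ states accept the graph of $D$, and put $N=k+1$. We identify terms with their codes.

Choose distinct $a_1,\dots,a_N$ of sort $\tau$, all blank from some depth $h$ on. The sort $\tau$ has codes of arbitrarily large height. Pumping one of them below depth $h$ gives a node $v$ of depth $h$ and distinct $b_1,\dots,b_N$ of sort $\tau$ that agree outside the subtree at $v$.

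Let $x\bowtie x'$ be the code that agrees with $x$ outside this subtree and with $x'$ inside it. Then
$$a_i\bowtie a_j=a_i,\qquad b_i\bowtie b_j=b_j .$$
If an automaton accepts $x$ and reaches the same state at $v$ on $x$ and on $x'$, then it accepts $x\bowtie x'$.

Let $t_0$ be a term of sort $\sigma$ of least size. For $u,u'\in\{1,\dots,N\}^\ell$, put $t_j=D(t_{j-1},a_{u_j},b_{u'_j})$ and $t(u,u')=t_\ell$. Since $t_0$ is not an instance of $D$, the term $t(u,u')$ determines $u$ and $u'$. The set $L$ of all terms $t(u,u)$ is generated by the regular tree grammar $X\to t_0\mid D(X,a_i,b_i)$. By (1), its codes are accepted by a deterministic automaton, say with $k'$ states.

For each word $u$ of length $\ell$, consider the construction of $t(u,u)$. Record the states at $v$ in the $\ell$ runs that check the applications of $D$, and in the run that checks $t(u,u)\in L$. There are at most $k^\ell k'$ records, which is less than $N^\ell$ for large $\ell$. So two words $u\ne u'$ have the same record.

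Apply $\bowtie$ to the corresponding codes of their two constructions. All the spliced tuples are accepted, and the initial code remains $t_0$. By induction on $j$, the spliced codes are those of the construction of $t(u,u')$. The last of them is accepted by the automaton for $L$, although $t(u,u')\notin L$. □

### B.3 Size Constraints

*Proof of Theorem 11.* We distinguish two cases. Both statements hold in the first case, and both fail in the second.

*Every sort is the result sort of at most one step.* Then the steps of each component, if there are any, form a single cycle. A term is determined by its number of initial steps, the following non-recursive constructor, and the arguments of that constructor. The number of steps is restricted only by a congruence, or is zero if the component has no steps.

By induction on components, each sort is a finite disjoint union of Presburger-definable sets of tuples of numbers. The constructors and $size$ are Presburger-definable on these tuples, which gives (1). Each coordinate is at most the size of the term, which gives (2).

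*Some sort $\sigma$ is the result sort of two different steps.* Extend them by further steps to contexts $C_1,C_2$ whose holes have sort $\sigma$. Contexts factor uniquely into steps, so the $2^\ell$ compositions of $\ell$ of these contexts are distinct. Fill their holes with a fixed term $t_0$. The resulting terms have size $O(\ell)$, and each arises from at most $O(\ell)$ contexts. Thus, for some $\delta>0$ and all large $n$, at least $2^{\delta n}$ terms of sort $\sigma$ have size at most $n$. So (2) fails.

Suppose that the relation $R(x,y)\equiv size(y)\le2\,size(x)$ on $\sigma$ is automatic in some presentation. Let ${\downarrow}x$ consist of the root and all prefixes of non-blank nodes in the code of $x$. There is a constant $c$ such that, whenever $R(x,y)$ holds, every node of ${\downarrow}y$ lies within distance $c$ of ${\downarrow}x$. Otherwise, pumping in a subtree where $x$ is blank would relate infinitely many $y$ to $x$. This has two consequences:

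- (a) if $R(x,y)$, the height of the code of $y$ exceeds that of $x$ by at most $c$;
- (b) at most $2^{O(|{\downarrow}x|)}$ terms $y$ satisfy $R(x,y)$.

The sizes of the terms $C_1^\ell[t_0]$ form an arithmetic progression. So there are terms $x_0,x_1,\dots$ with
$$\tfrac32\,size(x_i)\le size(x_{i+1})\le2\,size(x_i).$$
Every $y$ of sort $\sigma$ satisfies $R(x_i,y)$ for some $i=O(1+\log size(y))$. By (a), its code has height $O(1+\log size(y))$.

Pumping one sufficiently high code of sort $\sigma$ gives infinitely many $x$ for which $|{\downarrow}x|$ is at most linear in the height of the code. For these $x$, (b) bounds the number of related $y$ by a polynomial in $size(x)$. But this number is at least $2^{2\delta\,size(x)}$ when $x$ is large. So (1) fails. □
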